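# Weak Noise Makes Quantum Sample Tomography in Random Local Bases Exponentially Cheaper

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantum sample tomography asks for a model that predicts the full outcome distribution of an unknown $n$-qubit state in a new measurement basis. For ideal measurements this takes $2^{n+o(n)}$ copies at small constant total variation error. We show that the exponent is unstable when each qubit is measured in an independent random basis. Suppose that the readout has known noise of rate at least $(\ln n)^3/n$, and that the noisy distribution is to be predicted. Then $2^{nC+o(n)}$ single shots suffice for every state, where $C$ is the classical capacity of the noisy one-qubit measurement. No measurement strategy achieves a smaller exponent. As the noise tends to zero, $C$ tends to about $0.279$ for Haar-random bases and to $1/3$ for Pauli bases. For arbitrary, possibly entangled bases and noise rate at least $n^{-1/3}$, we bound the cost by the dual total correlation of the outcomes. The results concern the number of copies, and our estimator is not computationally efficient.

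**Keywords:** quantum sample tomography; readout noise; informational power; dual total correlation

## 1. Introduction

Full tomography of an $n$-qubit state from Pauli measurements takes $10^{n+o(n)}$ copies [1,2]. Often one needs less than the density matrix, namely a model that reproduces the outcomes of the device in a newly chosen basis. Smith, Gray and Kim [3] studied this task, called sample tomography, with neural networks. Tang and Lai [4] asked for its complexity. Their analysis treats sparse density matrices and a Euclidean loss, with exact outcome distributions as training data. Their experiments use Haar-random single-qubit bases and classical fidelity. They name the absence of noise as a limitation of their model.

Several general tools apply to this problem. Aaronson's learnability theorem [5] and its online version [6] handle two-outcome measurements. Their extensions to full distributions [7,8] use a number of copies proportional to the number of outcomes, which here is $2^n$. Much smaller bounds are available for structured families, such as sparse states [9] and certain noisy circuit outputs [10,11].

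For arbitrary states, the closest work lies in channel coding. Classical soft covering [12] controls the output distributions of separable states, and leads to Löber's converse for identification codes (see [13]). Related converses allow entangled inputs. Their exponents are the logarithm of the dimension [14], the capacity of one fixed noisy basis [15], and the entanglement-assisted capacity [16]. For our measurements, all three tend to $1$ as the noise vanishes.

In this paper we determine the exponent for all states and all ensembles of independent, identically distributed single-qubit bases. An ideal device has exponent $1$. Once a shot contains about $(\ln n)^3$ readout errors, the exponent equals the classical capacity of the one-qubit measurement, also called its informational power [17]. In the setting of the experiments in [4], the cost falls from $2^n$ to about $2^{0.279n}$. Thus, under very weak noise, arbitrary entangled states have the same exponent as mixtures of product states.

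The main step is a theorem about classical distributions. It also gives a bound for arbitrary bases in terms of dual total correlation. The closest classical result is Austin's [18]: dual total correlation $o(n)$ implies closeness, in transportation distance, to a mixture of subexponentially many product measures. Our bound holds in total variation after noise, and it allows dual total correlation of order $n$.

Section 2 states the problem and the results. Section 3 proves the classical theorem, and Section 4 derives the upper bounds from it. Section 5 proves the lower bounds, Section 6 gives examples, and Section 7 concludes.

## 2. Preliminary

We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Entropies are in bits, and $H_2$ is the binary entropy. Throughout, $n$ is sufficiently large.

*Readout noise* of rate $\gamma$ is the stochastic map $\mathsf N_\gamma$ that replaces each bit, independently with probability $\gamma$, by a fair coin. Measuring a state $\rho$ after a unitary $U$ gives the distribution
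$$h^\gamma_\rho(U)=\mathsf N_\gamma\,\mathrm{diag}(U\rho U^\dagger).$$
If $U$ is a product of single-qubit unitaries, this is equivalent to depolarizing each qubit at rate $\gamma$.

A *model* $f$ is a measurable assignment of a distribution $f(U)$ to each $U$. For an ensemble $\mathcal D$ of unitaries, its loss is
$$\ell(\rho,f)=\mathbb E_{U\sim\mathcal D}\,\mathrm{TV}\big(h^\gamma_\rho(U),f(U)\big).$$
This is the total variation distance between the true and predicted joint laws of basis and outcome. The mean classical fidelity is at least $1-\ell$.

**Problem 1.** *Given $\mathcal D$ and $\gamma$, how many copies of an arbitrary unknown state are needed to produce a model with small expected loss?*

Our upper bounds use a *single-shot learner*. It receives $m$ independent pairs $(U,x)$, with $U\sim\mathcal D$ and $x\sim h^\gamma_\rho(U)$. It returns a state $\sigma$, with model $h^\gamma_\sigma$. Our lower bounds hold for a *general learner*, which may apply any noiseless joint measurement to $\rho^{\otimes m}$ and return any model.

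A *product ensemble* $\nu^{\otimes n}$ draws $U=U_1\otimes\cdots\otimes U_n$ with independent factors from a distribution $\nu$ on $U(2)$. Let $S=(S_1,S_2,S_3)$ be the Pauli matrices, and define the unit vector $v(V)$ by $V^\dagger S_3V=v(V)\cdot S$. The capacity of the noisy one-qubit measurement is
$$C(\gamma)=\max_{|w|\le1}\ \mathbb E_{V\sim\nu}\left[1-H_2\!\left(\frac{1+(1-\gamma)\,w\cdot v(V)}2\right)\right].\tag{1}$$

**Theorem 1.** *Let $\mathcal D=\nu^{\otimes n}$ be any product ensemble.*

*(1) If $(\ln n)^3/n\le\gamma\le1$, a single-shot learner using $2^{nC(\gamma)+o(n)}$ copies has expected loss at most $1/n$ on every state. The $o(n)$ term is $O(n(\ln n)^{-1/8})$, uniformly in $\nu$ and $\gamma$.*

*(2) Fix $\eta>0$ and let $\gamma\in[0,1]$. Every general learner using $1\le m\le2^{n(C(\gamma)-\eta)}$ copies has expected loss at least $1-O(1/(\eta^2n))$ on some mixture of product states.*

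The worst-case loss therefore drops from nearly one to nearly zero at exponent $C(\gamma)$. The next theorem, proved by standard methods, shows that the noise assumption cannot be weakened to $\gamma=O(1/n)$ when $C(0)<1$.

**Theorem 2.** *Let $\mathcal D$ be any ensemble and let $\gamma\in[0,1)$.*

*(1) A single-shot learner using $2^n\mathrm{poly}(n)$ copies has expected loss at most $1/n$ on every state.*

*(2) For an absolute constant $c>0$, every general learner using at most $c2^n$ copies has expected loss at least $(1-\gamma)^n/4$ on some pure state.*

For a random string $X\sim P$, write $X_{-j}$ for all coordinates but the $j$-th. The *dual total correlation* of $P$ is
$$\mathrm{DTC}(P)=H(X)-\sum_{j=1}^nH(X_j\mid X_{-j}).$$

**Theorem 3.** *Let $\mathcal D$ be any ensemble and fix $\varepsilon\in(0,1)$. Let $R\ge0$ and $0\le\gamma_0\le\gamma-n^{-1/3}$. A single-shot learner using $2^{R/\varepsilon+o(n)}$ copies has expected loss at most $3\varepsilon+1/n$ on every state with*
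$$\mathbb E_{U\sim\mathcal D}\,\mathrm{DTC}\big(h^{\gamma_0}_\rho(U)\big)\le R.$$

When $\mathcal D$ consists of one basis, Theorem 3 is a statement about learning arbitrary classical distributions after noise.

We now outline the proof of Theorem 1(1). Whatever is observed on the other qubits, a randomly measured qubit gives an outcome of entropy at least $1-C$ on average. We split the coordinates into blocks. A random list of about $2^{C|\beta|}$ strings then suffices to average over a block $\beta$, and the product of all the lists has about $2^{nC}$ points. We show that the probabilities on a slight enlargement of this product determine most marginals that omit a few blocks. These short descriptions give a small set of candidate states, among which the shots select.

The reconstruction uses updates from iterative proportional fitting [19]. Restriction to a random product set is familiar from property testing [20]. The new ingredient is a recursion in which the errors telescope while the required table of probabilities shrinks.

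## 3. Short Descriptions of Marginals

In this section $\int$ denotes a uniform average over bit strings, and densities are taken with respect to the uniform distribution. For a function $p$ on $\{0,1\}^n$, its marginal $p_T$ is its average over the coordinates outside $T$.

Put $\lambda=\ln n$. Let $B$ be an integer with $n^{1/4}\le B\le n\lambda^{-5/4}$, and set
$$u=\lceil\lambda^{3/2}\rceil,\qquad k=\lceil B\lambda^{-1/4}\rceil,\qquad L=n,\qquad r=n^8,\qquad\tau=n^{-20}.$$

**Definition 1.** *A design is a partition of the coordinates into $B$ labelled blocks, together with sets of blocks $T_1,\dots,T_r$, each omitting exactly $u$ blocks. It is regular if every block has between $1$ and $2n/B$ coordinates, and any $L+1$ of the $T_i$ with distinct indices have fewer than $k$ blocks in common.*

We also write $T_i$ for the set of coordinates in these blocks.

**Lemma 1.** *Assign each coordinate to a uniform block and choose each $T_i$ uniformly, all independently. The design is regular with probability $1-n^{-\omega(1)}$. For each $i$, the set $T_i$ omits each coordinate independently with probability $u/B$.*

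**Proof.** The last statement holds conditionally on the block labels in $T_i$. By the Chernoff bound, the size condition fails with probability at most $2Be^{-n/(3B)}$. A given set of $k$ blocks lies in $T_i$ with probability at most $(1-u/B)^k\le\exp(-\lambda^{5/4})$. Hence the intersection condition fails with probability at most
$$2^Br^{L+1}\exp\big(-(L+1)\lambda^{5/4}\big)\le e^{-n}.\qquad\square$$

We next define a substitute for averaging over one block, which reads only a short list of values.

**Definition 2.** *Let $G(y,z)$ be a positive function, where $y$ is the string on a block $\beta$ and $z$ is the string on some other blocks. Let $K\ge2$, and let $y_1,\dots,y_b$ be a list of length $b=\lceil n^2K/\tau^2\rceil$. Eliminating $\beta$ from $G$ produces the positive functions $Z$ and $\kappa$ given by*
$$\frac1b\sum_{a=1}^b\min\left\{\frac{G(y_a,z)}{Z(z)},K\right\}=1,\qquad\kappa(y,z)=\min\left\{\frac{G(y,z)}{Z(z)},K\right\}.\tag{2}$$
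*A point is capped if $G>KZ$ there. The list is accurate if $|\int\kappa(y,z)\,dy-1|\le\tau$ for every $z$.*

As a function of $Z(z)$, the average in (2) decreases continuously from $K$ to $0$, strictly once it is below $K$. Thus $Z$ is well defined. At every uncapped point, $G=\kappa Z$.

**Lemma 2.** *A list of independent uniform strings is accurate with probability at least $1-2^{n+2}e^{-n^2/5}$. For an accurate list, $\int Z\le(1-\tau)^{-1}\int G$, and for each $z$ the capped strings $y$ have uniform measure at most $2/K$.*

**Proof.** Fix $z$ and let $\phi(\zeta)=\int\min\{G(y,z)/\zeta,K\}\,dy$. Choose $\zeta_1<\zeta_2$ with $\phi(\zeta_1)=1+\tau$ and $\phi(\zeta_2)=1-\tau$. At either value, the integrand lies in $[0,K]$ and has variance at most $2K$. By Bernstein's inequality, its empirical average deviates by $\tau$ or more with probability at most $2\exp(-b\tau^2/(5K))$.

If neither deviation occurs, then $\zeta_1<Z(z)<\zeta_2$, so $|\phi(Z(z))-1|\le\tau$. A union bound over $z$ proves the first claim. The other two follow from $\kappa Z\le G$ and from $\kappa=K$ at capped points. $\square$

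For a density $p$ and a block $\beta$, let $g_\beta=p/p_{[n]\setminus\beta}$ be the conditional density of that block given all the others.

**Theorem 4.** *Fix a regular design. Let $p$ be a density on $\{0,1\}^n$ whose support has uniform measure $\alpha$. Suppose that numbers $W_\beta\ge1$ satisfy*
$$\Pr_{X\sim p}\big[g_\beta(X)>W_\beta\big]\le\tau\quad\text{for every block }\beta.\tag{3}$$
*Then there is a binary string of length at most*
$$\exp\big(O(n\lambda^{-1/4})\big)\Big(1+\alpha\prod_\beta W_\beta\Big)\tag{4}$$
*which determines, by a rule independent of $p$, densities $q_i$ on $\{0,1\}^{T_i}$ such that*
$$\frac1r\sum_{i=1}^r\int|p_{T_i}-q_i|=O(n^{-3}).\tag{5}$$

**Proof.** Since $g_\beta\le2^{|\beta|}$, we may replace $W_\beta$ by $\min\{\lceil W_\beta\rceil,2^{|\beta|}\}$. This increases the product in (4) by a factor of at most $2^B$. Put $K_\beta=W_\beta/\tau$.

*Step 1: the recursion.* Let $\tilde p=\tau\lceil p/\tau\rceil$, which has the same support as $p$. Define
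$$N_i^0=\tilde p_{T_i}+\tau\qquad(1\le i\le r).$$
For each level $l=0,\dots,L-1$, start with $Q^l_0=1$ and do the following for $i=1,\dots,r$.

Eliminate the $u$ blocks outside $T_i$ from $Q^l_{i-1}$ in a fixed order, each time passing the function $Z$ to the next elimination. Use the cap $K_\beta$ and a fresh uniform list for each elimination. Call the final function $N_i^{l+1}$, and let $\Gamma_i^l$ be the product of the $u$ functions $\kappa$. Then set
$$Q_i^l=\Gamma_i^l\,N_i^l.\tag{6}$$
Each $N_i^l$ is a positive function on $\{0,1\}^{T_i}$, and each $Q_i^l$ is a positive function on $\{0,1\}^n$. By Lemma 2, all $Lru$ lists are accurate with probability $1-o(1)$. In Steps 2 and 3 we fix any outcome in which they are.

*Step 2: masses and capped points.* Averaging over the omitted blocks in their order of elimination shows that $(\Gamma_i^l)_{T_i}\le(1+\tau)^u$. Together with Lemma 2, this gives
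$$\int Q_i^l\le(1+\tau)^u\int N_i^l,\qquad\int N_i^{l+1}\le(1-\tau)^{-u}\int Q_{i-1}^l.$$
Since $\int N_i^0\le1+2\tau$, induction on $l$ bounds all these integrals by
$$(1+2\tau)e^{3\tau u(L+1)}=1+O(n^{-18}).\tag{7}$$
In particular, $Q_i^l\le2^{n+1}$ pointwise.

Let $\mathcal G$ be the set of strings whose restrictions are uncapped in every elimination, and let $X\sim p$. Consider one elimination of a block $\beta$, and condition on all other blocks of $X$. The capped values of $X_\beta$ then form a fixed set of measure at most $2/K_\beta$. So the probability that $X$ is capped and $g_\beta(X)\le W_\beta$ is at most $2\tau$. By (3),
$$\Pr[X\notin\mathcal G]\le B\tau+2Lru\tau=O(n^{-10}).\tag{8}$$

*Step 3: the errors telescope.* On $\mathcal G$ we have $Q_{i-1}^l=\Gamma_i^lN_i^{l+1}$. Comparison with (6) gives $N_i^l/N_i^{l+1}=Q_i^l/Q_{i-1}^l$. Multiplying over $i$ and $l$, we obtain
$$\prod_{i=1}^r\frac{N_i^0}{N_i^L}=\prod_{l=0}^{L-1}Q_r^l\le2^{(n+1)L}\quad\text{on }\mathcal G.\tag{9}$$

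Let $q_i$ be the density proportional to $N_i^L+\tau$. On $\mathcal G$ we use (9) and $p_{T_i}\le N_i^0$. Outside $\mathcal G$ we use $p_{T_i}/(N_i^L+\tau)\le2^n/\tau$. With (7) and (8), this yields
$$\frac1r\sum_{i=1}^r\mathbb E\ln\frac{p_{T_i}(X)}{q_i(X)}\le\frac{(n+1)L\ln2}{r}+O(n^{-10})\ln\frac{2^n}\tau+O(n^{-18})=O(n^{-6}).$$
Pinsker's and Jensen's inequalities give (5).

*Step 4: only a small table is read.* Let $\Omega_\beta$ be the set of all strings in the lists for block $\beta$. For a string $x$ defined on some blocks, let $F(x)$ be the set of those blocks with $x_\beta\notin\Omega_\beta$. We claim the following.

> Given the design, caps and lists, the values $N_i^l(x)$ and $Q_i^l(x)$ depend only on values $N_j^0(z)$ for which $F(z)\subseteq F(x)$ and $F(z)$ is contained in at least $l+1$ of $T_1,\dots,T_i$.

We argue by induction in the order of computation. The claim holds for $N_i^0$, because $F(x)\subseteq T_i$ there. It holds trivially for the constant $Q_0^l$.

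By (2), the value $N_i^{l+1}(x)$ reads $Q_{i-1}^l$ only at extensions $x'$ of $x$ whose added blocks come from the lists. For these, $F(x')=F(x)\subseteq T_i$. By induction, each relevant $F(z)$ lies in $F(x)$ and in $l+1$ of $T_1,\dots,T_{i-1}$. It also lies in $T_i$, which makes $l+2$ sets.

The value $Q_i^l(x)$ reads $N_i^l$ at the restriction of $x$. It also reads $Q_{i-1}^l$ at strings $x'$ obtained from $x$ by replacing zero or more blocks with listed strings. These satisfy $F(x')\subseteq F(x)$, so the claim follows.

By regularity, $N_i^L$ depends only on values $N_j^0(z)$ with $|F(z)|<k$. Each such value is computed by averaging $\tilde p$ over $u$ further blocks. Hence all the $q_i$ are determined by the values of $\tilde p$ on
$$\Lambda=\{x\in\{0,1\}^n:\ |F(x)|<k+u\}.$$

*Step 5: counting.* The lists for block $\beta$ have total length at most $Lr\lceil n^2K_\beta/\tau^2\rceil\le n^{72}W_\beta$. Lists for different blocks are independent. Taking the expectation over the unconditioned lists gives
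$$\mathbb E|\Lambda\cap\operatorname{supp}p|\le\alpha2^n\sum_{|F|<k+u}\ \prod_{\beta\notin F}\frac{n^{72}W_\beta}{2^{|\beta|}}\le2^B\,2^{2(k+u)n/B}\,n^{72B}\,\alpha\prod_\beta W_\beta.$$
The product of the first three factors is $\exp(O(n\lambda^{-1/4}))$. By Markov's inequality, some choice of lists is accurate and has a count at most twice this expectation.

For that choice, record the design, the caps, the lists, and the nonzero entries of $\tilde p$ on $\Lambda$. Each entry takes $O(n)$ bits, including its position. Everything else takes $\mathrm{poly}(n)2^{2n/B}$ bits. This proves (4). $\square$

## 4. Copy Complexity

We use two standard results. The first is the regret bound for matrix multiplicative weights [21]. The second is the guarantee for the minimum distance estimator [22, Chapter 6].

**Lemma 3.** *Let $0\preceq E_t\preceq I$ be $n$-qubit operators and let $0<\eta\le1$. Let $\sigma_t$ be the state proportional to $\exp(\eta\sum_{a<t}E_a)$. For every state $\rho$,*
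$$\sum_{t=1}^J\mathrm{tr}\,E_t(\rho-\sigma_t)\le\eta J+n/\eta.$$

**Lemma 4.** *Given distributions $P_1,\dots,P_N$ and $m$ independent samples from any $P$, one can select $\hat P$ from the list so that*
$$\mathbb E\,\mathrm{TV}(P,\hat P)\le3\min_a\mathrm{TV}(P,P_a)+O\Big(\sqrt{\ln(2N)/m}\Big).$$

Fix $\gamma_0,\delta\in[0,1]$ with $(1-\gamma_0)(1-\delta)\ge1-\gamma$. A random *setting* is a pair $s=(U,T)$, where $U\sim\mathcal D$ and, independently, $T$ omits each coordinate independently with probability $\delta$. Let $P_s^\rho$ be obtained from $h_\rho^{\gamma_0}(U)$ by replacing the bits outside $T$ with fair coins.

Averaging $P_s^\rho$ over $T$ and adding further readout noise gives $h^\gamma_\rho(U)$. Therefore
$$\ell(\rho,h^\gamma_\sigma)\le d(\rho,\sigma):=\mathbb E_s\,\mathrm{TV}(P_s^\rho,P_s^\sigma).\tag{10}$$

The next theorem shows that it is enough to describe each setting separately. Its use of online learning follows [6–8].

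**Theorem 5.** *Let $\mathcal Q$ be a finite set of at least three real vectors indexed by $\{0,1\}^n$. A single-shot learner using $\lceil n^{10}\ln|\mathcal Q|\rceil$ copies has expected loss at most $3e(\rho)+7n^{-2}$ on every state $\rho$, where*
$$e(\rho)=\mathbb E_s\min_{q\in\mathcal Q}\|P_s^\rho-q\|_1.$$

**Proof.** Put $J=n^5$ and $\eta=n^{-2}$. The learner draws settings $s_1,\dots,s_J$, which uses no copies. For every sequence $(q_1,\dots,q_J)\in\mathcal Q^J$, it forms the states $\sigma_t$ of Lemma 3. Here $E_t$ is the measurement operator, in setting $s_t$, of the event
$$A_t=\{x:q_t(x)>P_{s_t}^{\sigma_t}(x)\}.$$
This gives at most $J|\mathcal Q|^J$ candidate states.

Consider the sequence in which $q_t$ is nearest to $P_{s_t}^\rho$, with ties broken in a fixed order. Dropping the index $s_t$, we have
$$\begin{aligned}\mathrm{TV}(P^\rho,P^{\sigma_t})&\le\sum_x\big(P^\rho(x)-q_t(x)\big)_++q_t(A_t)-P^{\sigma_t}(A_t)\\&\le\|P^\rho-q_t\|_1+\mathrm{tr}\,E_t(\rho-\sigma_t).\end{aligned}$$
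For this sequence, $\sigma_t$ is independent of $s_t$. Lemma 3 thus gives
$$\frac1J\sum_{t=1}^J\mathbb E\,d(\rho,\sigma_t)\le e(\rho)+2n^{-2}.$$
By (10), the best candidate has expected loss at most $e(\rho)+2n^{-2}$. The learner applies Lemma 4 to the candidates' joint laws of $(U,x)$. The sampling term is $O(n^{-5/2})$. $\square$

**Proof of Theorem 2(1).** Take $\delta=0$ and $\gamma_0=\gamma$. Let $\mathcal Q$ contain all vectors whose entries are multiples of $4^{-n}$ in $[0,1]$. Then $e(\rho)\le2^{-n}$ and $\ln|\mathcal Q|=O(n2^n)$. $\square$

**Proof of Theorem 1(1).** Take $B=\lfloor n\lambda^{-5/4}\rfloor$ and $\delta=u/B$, so that $\delta\le\lambda^3/n\le\gamma$. Define $\gamma_0$ by $(1-\gamma_0)(1-\delta)=1-\gamma$. Then $0\le\gamma-\gamma_0\le\delta$, and so $C(\gamma_0)\le C(\gamma)+H_2(\delta)$.

Let $p^U=2^nh_\rho^{\gamma_0}(U)$, and draw $U\sim\mathcal D$ and $X\sim p^U$. With respect to $\nu^{\otimes n}$ times the uniform distribution, the pair $(U,X)$ has density
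$$p^U(x)=\mathrm{tr}\Big[\rho\bigotimes_{j=1}^n\big(I+(1-\gamma_0)(-1)^{x_j}v(U_j)\cdot S\big)\Big].$$
Each factor is positive semidefinite and averages to $I$ over $x_j$. Conditioned on any collection of the other pairs, $(U_j,X_j)$ therefore has density
$$1+(1-\gamma_0)(-1)^{x_j}\,w\cdot v(U_j),\tag{11}$$
where $w$ is the Bloch vector of the conditional state of qubit $j$.

Fix a regular design and a block $\beta$. Reveal the pairs outside $\beta$, and then those inside it one at a time. The block conditional density $g^U_\beta(X)$ of $p^U$ is the product of the resulting $|\beta|$ factors of the form (11).

Let $\xi$ be the natural logarithm of one such factor. Then $\xi\le\ln2$, and by (1) its conditional mean is at most $C(\gamma_0)\ln2$. Its conditional second moment is at most $\max_{0\le z\le2}z\ln^2z\le1$. Put $\theta=\lambda^{-1/8}$. Since $e^a\le1+a+a^2$ for $a\le1$,
$$\mathbb E\big[g_\beta^U(X)^\theta\big]\le\exp\big(|\beta|(\theta C(\gamma_0)\ln2+\theta^2)\big).$$
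Define $W_\beta$ by
$$\ln W_\beta=|\beta|\big(C(\gamma_0)\ln2+\theta\big)+2\theta^{-1}\ln(1/\tau).$$
Markov's inequality gives $\Pr[g^U_\beta(X)>W_\beta]\le\tau^2$. A second application shows that $p^U$ satisfies (3), except with probability $B\tau$ over $U$. Moreover,
$$\prod_\beta W_\beta\le2^{nC(\gamma)+O(n\lambda^{-1/8})}.$$

Apply Theorem 4 with $\alpha\le1$. Let $\mathcal Q$ consist of the zero vector and all vectors $x\mapsto2^{-n}q_i(x_{T_i})$ decoded from strings within the resulting length bound. This set does not depend on $\rho$, and
$$\ln|\mathcal Q|\le2^{nC(\gamma)+O(n\lambda^{-1/8})}.$$

By Lemma 1, we may generate the random set $T$ as $T_i$, for a random design and a uniform index $i$. Also $P^\rho_{(U,T)}=2^{-n}p^U_T$. Hence (5) gives
$$e(\rho)\le O(n^{-3})+B\tau+n^{-\omega(1)}=O(n^{-3}),$$
and Theorem 5 completes the proof. $\square$

**Remark 1.** *The proof also applies to an ideal device. Take $\gamma_0=0$, let the learner draw a set $T$ for each shot and randomize the other bits, and apply Lemma 4 to the distance $d$. Then $2^{nC(0)+o(n)}$ shots predict, with mean error at most $1/n$, the ideal distribution on a random subset that omits at most $(\ln n)^3$ qubits on average. By Theorem 2, including those last qubits raises the cost to order $2^n$.*

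**Proof of Theorem 3.** Take $B=\lfloor n^{2/5}\rfloor$ and $\delta=u/B\le n^{-1/3}$. Fix $U$ and a regular design. Let $p=2^nh_\rho^{\gamma_0}(U)$ and $X\sim p$.

With $\ln_+z=\max\{0,\ln z\}$, define the *type* $t(x)$ of a point in the support to be the list of integers
$$t_0=\lceil\ln_+p(x)\rceil,\qquad t_\beta=\lceil\ln_+g_\beta(x)\rceil\quad\text{for all }\beta.$$
There are at most $M=(n+1)^{B+1}$ types. Let $\pi_t$ be the probability of type $t$, and let $p^t$ be the density conditioned on it. By Markov's inequality, the support of $p^t$ has uniform measure at most $e^{1-t_0}$.

On that support, the block conditional density of $p^t$ is $g_\beta$ divided by $\Pr[t(X)=t\mid X_{-\beta}]$. At the observed type, this divisor is below $\tau^2/M$ with probability at most $\tau^2$. Hence, outside a set of types of total probability at most $B\tau$, the density $p^t$ satisfies (3) with $W_\beta=e^{t_\beta}M/\tau^2$. Since $(M/\tau^2)^B=e^{o(n)}$, Theorem 4 gives a description of length
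$$\exp\big(\iota(t)_++o(n)\big),\qquad\text{where }\iota(t)=\sum_\beta t_\beta-t_0.\tag{12}$$

We now bound $\mathbb E\iota_+$. We have $t_\beta\le\ln g_\beta+1/g_\beta+1$ and $\mathbb E[1/g_\beta]\le1$. Also $H(X_\beta\mid X_{-\beta})\ge\sum_{j\in\beta}H(X_j\mid X_{-j})$. Therefore
$$\mathbb E\iota\le\Big(H(X)-\sum_\beta H(X_\beta\mid X_{-\beta})\Big)\ln2+2B\le\mathrm{DTC}\big(h_\rho^{\gamma_0}(U)\big)\ln2+2B.$$
For the negative part, write $p=\prod_\beta g'_\beta$, where $g'_\beta$ is the conditional density of block $\beta$ given the earlier blocks. Then
$$-\iota\le\sum_\beta\ln\frac{g'_\beta}{g_\beta}+\frac1p+1\le\sum_\beta\frac{g'_\beta}{g_\beta}+\frac1p+1.$$
The last expression is nonnegative and has mean at most $B+2$. Averaging also over $U$, we get
$$\mathbb E\iota_+\le R':=R\ln2+3B+2.$$

Discard the types that fail (3) or have $\iota(t)>R'/\varepsilon$. Their expected total probability is at most $\varepsilon+B\tau$. For each remaining type, record its description and a weight $\hat\pi_t$, equal to $\pi_t$ rounded down to a multiple of $\tau/M$. By (12), the whole record has length at most $2^{R/\varepsilon+o(n)}$. It determines the vectors $2^{-n}\sum_t\hat\pi_tq_i^t$ for $1\le i\le r$.

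Let $\mathcal Q$ contain zero and all vectors decoded from such records. As in the previous proof, Lemma 1 and (5) give $e(\rho)\le\varepsilon+O(n^{-3})$. Apply Theorem 5. $\square$

## 5. Lower Bounds

The first bound uses a random coding argument. The second combines concentration of measure with the dimension of the symmetric subspace.

**Proof of Theorem 1(2).** Let $w$ attain the maximum in (1). For $a\in\{\pm1\}^n$, put $\rho_a=\bigotimes_j(I+a_jw\cdot S)/2$. Its joint density of basis and outcome is
$$p_a(U,x)=\prod_{j=1}^n\big(1+(1-\gamma)a_j(-1)^{x_j}w\cdot v(U_j)\big).$$
Let $A_a=\{(U,x):p_a(U,x)>n^2m\}$.

Under $p_a$, the variable $\log_2p_a$ has mean $nC(\gamma)$ and variance $O(n)$. Since $n^2m\le2^{n(C(\gamma)-\eta/2)}$, Chebyshev's inequality shows that $A_a$ has probability $1-O(1/(\eta^2n))$ under $p_a$. On the other hand, $p_a(U,x)$ has mean $1$ over a uniform $a$. So each fixed pair $(U,x)$ lies in $A_a$ with probability at most $1/(n^2m)$.

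Draw $N=nm$ independent uniform strings $a^1,\dots,a^N$, and let $\rho=\frac1N\sum_i\rho_{a^i}$. We may prepare each copy by drawing a uniform index $i$ and supplying $\rho_{a^i}$. Let $A$ be the union of the sets $A_{a^i}$ over the indices that were never drawn.

Given the drawn indices, the learner's model is independent of the unused strings. Its expected mass on $A$ is therefore at most $N/(n^2m)=1/n$. The true mass of $A$ is at least $(1-1/n)(1-O(1/(\eta^2n)))$. The difference bounds the expected loss from below, on average over the strings and hence for some choice of them. $\square$

**Proof of Theorem 2(2).** Let $D=2^n$ and let $\psi$ be a Haar-random unit vector. For a bounded, possibly signed, vector-valued function $f$, put
$$\Phi_f(\psi)=\tfrac12\,\mathbb E_U\|h^0_\psi(U)-f(U)\|_1.$$
This function is $1$-Lipschitz in $\psi$.

For each $U$ and $x$, the variable $Y=D|\langle x|U\psi\rangle|^2$ satisfies $\Pr[Y>y]=(1-y/D)^{D-1}$ on $[0,D]$. By Fatou's lemma,
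$$\min_a\mathbb E|Y-a|=\int_0^\infty\min\{\Pr[Y\le y],\Pr[Y>y]\}\,dy\ge\ln2-o(1).$$
Thus $\mathbb E\Phi_f\ge0.34$ for every $f$. Lévy's inequality [23] states that a $1$-Lipschitz function on this sphere deviates from its mean by $a$ or more with probability at most $2e^{-\Omega(Da^2)}$. Hence $\Pr[\Phi_f\le1/3]\le2e^{-c_0D}$ for an absolute constant $c_0>0$.

The linear map $\mathsf N_\gamma$ is invertible. Its inverse has $\ell_1$ operator norm $(1-\gamma)^{-n}$, as one checks on a single bit. So loss at most $(1-\gamma)^n/3$ for a model $f$ implies $\Phi_{\mathsf N_\gamma^{-1}f}(\psi)\le1/3$.

Let $\mathsf M(df)$ be the learner's measurement, and let $\Pi$ project onto the symmetric subspace of $m$ copies. Since $|\psi\rangle\langle\psi|^{\otimes m}\preceq\Pi$, the probability of achieving this loss is at most
$$2e^{-c_0D}\int\mathrm{tr}\big(\mathsf M(df)\Pi\big)=2e^{-c_0D}\binom{D+m-1}{m}.$$
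This is $o(1)$ when $m\le cD$ and $c$ is small enough. The expected loss is then at least $(1-\gamma)^n/4$ for some $\psi$. $\square$

## 6. Examples

The capacity (1) can be evaluated from the series
$$1-H_2\Big(\frac{1+z}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}.$$

### 6.1. Haar and Pauli Bases

For Haar-random bases and a unit vector $w$, the variable $w\cdot v$ is uniform on $[-1,1]$. Hence
$$C(\gamma)=\frac1{\ln2}\sum_{j\ge1}\frac{(1-\gamma)^{2j}}{(2j-1)\,2j\,(2j+1)},\qquad C(0)=1-\frac1{2\ln2}.$$
For uniform Pauli bases, every term is maximized when $w$ is a coordinate axis. This gives $C(\gamma)=\frac13(1-H_2(\gamma/2))$.

Theorems 1 and 2 give the following exponents for expected loss $0.1$.

| Bases | $\gamma=0$ | $\gamma=(\ln n)^3/n$ | $\gamma=0.1$ |
|---|---|---|---|
| Haar-random single-qubit bases | 1 | 0.279 | 0.216 |
| Random Pauli bases | 1 | 0.333 | 0.238 |
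| One fixed basis | 1 | 1 | 0.714 |

By (1), $C(0)=1$ exactly when all measurement axes agree up to sign, almost surely. The exponent therefore jumps precisely for the product ensembles that use incompatible single-qubit measurements.

### 6.2. Mixtures of Product States

Suppose that $X$ is a mixture of $N$ product distributions, with label $Y$. Then $H(X)\le\log_2N+\sum_jH(X_j\mid Y)$ and $H(X_j\mid X_{-j})\ge H(X_j\mid Y)$. So its dual total correlation is at most $\log_2N$.

The hard states in Theorem 1(2) thus satisfy the hypothesis of Theorem 3 with $R=\log_2(nm)$, while $2^R/n$ copies do not suffice for them. The exponential dependence on $R$ is therefore necessary. We do not claim that the factor $1/\varepsilon$ is optimal.

## 7. Conclusion

For independent random single-qubit bases and known readout noise of rate at least $(\ln n)^3/n$, sample tomography of the noisy device costs $2^{nC(\gamma)+o(n)}$ copies in the worst case. No sparsity, rank or entanglement assumption is needed, and single shots match the exponent of arbitrary collective measurements. For general bases, at noise rate at least $n^{-1/3}$, dual total correlation bounds the cost.

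Three questions remain open. The exponent is not determined when $\gamma$ lies between order $1/n$ and $(\ln n)^3/n$. Our $o(n)$ term is too large to give useful bounds for small devices. Finally, the estimator searches a doubly exponential list of states, and we do not know whether a convex program or a trainable network can attain the same exponent.
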